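# Understanding Graph-based Semi-Supervised Learning with Many Classes: Optimal Accuracy in Three Regimes of the Partially Labelled Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Propagation (LP) and its discrete version (DLP) classify the nodes of a graph from incomplete, noisy labels. We ask what accuracy is attainable, and whether these methods attain it. We study the symmetric Partially Labelled Stochastic Block Model with $K\to\infty$ classes, $K=o(n)$, a fixed label rate $\epsilon>0$ and a fixed label noise $\alpha<1$. We determine the limiting optimal accuracy in three regimes.

1. When the mean degrees within and across classes converge to positive constants, a discounted form of LP comes arbitrarily close to the Bayes accuracy in linear expected time. No condition on signal strength is needed.
2. When the degree within a class converges and the degree across classes grows as $K^{1-\beta+o(1)}$, $0<\beta<1$, the optimal accuracy is the relative size of a seeded densest subgraph, for all but countably many $\beta$. Size-constrained DLP approaches it.
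3. When the degree within a class diverges and the normalised divergence $\Delta$ is finite, the optimal accuracy jumps from $\rho=\epsilon(1-\alpha)$ to $1$ at $(1+\rho)\Delta=2$. Size-constrained DLP succeeds above this threshold.

The last two results are statistical, and we claim no efficient algorithm for them.

## 1 Introduction

Product catalogues, image collections and gene databases sort their items into thousands of classes, and the available labels are both incomplete and unreliable. Graph-based semi-supervised learning (G-SSL) fills in the missing labels by assuming that adjacent nodes tend to share a class. Its standard method is LP [Zhu *et al.*, 2003].

[Yamaguchi and Hayashi, 2017] showed that DLP with prescribed class sizes is the MAP estimator in the Partially Labelled Stochastic Block Model (PLSBM). [Saha *et al.*, 2020] then asked how graph structure, label volume and label quality determine accuracy. They gave necessary conditions for success with two classes, and a Fano-type condition for failure with $K$ classes. These conditions do not give the value of the accuracy, and LP enters them only through DLP.

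We compute the optimal accuracy when $K\to\infty$ and $K=o(n)$, with $\epsilon$ and $\alpha$ fixed. Write $p$ and $q$ for the edge probabilities within and across classes, with $0<q<p\le 1/2$. Put $m=n/K$ and $\rho=\epsilon(1-\alpha)$. Table 1 defines the three regimes. The results are as follows.

- We bound the accuracy of every algorithm in $\mathcal R_2$ and $\mathcal R_3$ (§4).
- In $\mathcal R_3$, DLP is asymptotically 100% accurate if $(1+\rho)\Delta>2$. If $(1+\rho)\Delta<2$, no algorithm improves on copying the labels. Without labels, weak and almost exact recovery share the threshold $\Delta=2$ (§5).
- In $\mathcal R_2$, DLP approaches the upper bound for all but countably many $\beta$. When $\rho<1$, the accuracy curve jumps at every rational $\beta$ (§6).
- In $\mathcal R_1$, the real-valued LP objective, with clamping and a geometric discount, computes the limiting posterior. This gives a local algorithm whose distance from the Bayes accuracy decays exponentially in its radius (§7).

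| Regime | Definition | Limiting optimal accuracy | Method |
|---|---|---|---|
| $\mathcal R_1$ | $mp\to a$, $nq\to b$, with $a,b\in(0,\infty)$ | $\Phi(a,b,\epsilon,\alpha)$ (§7) | Discounted LP |
| $\mathcal R_2$ | $mp\to a\in(0,\infty)$, $\frac{\log(p/q)}{\log K}\to\beta\in(0,1)$ | $\Psi_{a,\rho}(1/\beta)$ at continuity points (§2.3) | DLP |
| $\mathcal R_3$ | $mp\to\infty$, $\frac{m\,\mathrm{KL}(p\Vert q)}{\log K}\to\Delta\in(0,\infty)$ | $\rho$ if $(1+\rho)\Delta<2$; $1$ if $(1+\rho)\Delta>2$ | Copying; DLP |

Table 1: Regimes and results. KL is the divergence between Bernoulli laws.

**Earlier work.** For fixed $K$, exact recovery with side information is treated in [Saad and Nosratinia, 2018; Asadi *et al.*, 2026]. Consistency of label spreading at diverging degree is proved in [Avrachenkov and Dreveton, 2019].

At bounded degree, belief propagation is optimal for two classes [Mossel and Xu, 2016; Yu and Polyanskiy, 2024]. For $K$ classes, [Gu and Polyanskiy, 2023] prove optimality under a signal condition that fails in $\mathcal R_1$. [Zhang *et al.*, 2014] predict a hard phase that disappears once enough labels are revealed. The closest work to §7 is [Kanade *et al.*, 2016]. It shows that with many classes, a small fraction of labels lets a local algorithm beat guessing. Our clamping step uses their observation that coinciding nearby labels are almost never accidental.

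For many classes without labels, [Banks *et al.*, 2016; Chin *et al.*, 2025] bound the weak recovery threshold from both sides. [Zhang and Zhou, 2016] give error rates when the divergence per node is much larger than $\log K$.

**Borrowed ideas.** Densest subgraphs govern recovery in graph matching [Ding and Du, 2023; Du, 2025] and in planted subgraph problems [Lee *et al.*, 2025]. Our §4 and §6 follow that line of thought. The lower bound on the partition function in §4 is a form of the planting trick [Achlioptas and Coja-Oghlan, 2008]. The conductances in §7 are those that [Lyons, 1992] attached to percolation on trees, and the comparison with a revealed boundary follows [Mossel *et al.*, 2016]. A spanning-forest interpretation of undiscounted LP appears in [Fita Sanmartín *et al.*, 2019].

## 2 Background

### 2.1 Partially Labelled Stochastic Block Model

**Definition 1 (PLSBM).** The nodes of $V=[n]$ receive independent uniform classes $x_u\in[K]$. Given $x$, the following are drawn independently.

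1. Each pair is an edge ($A_{uv}=1$) with probability $p$ if $x_u=x_v$, and $q$ otherwise.
2. Each node is labelled with probability $\epsilon$. Its label $x'_u$ equals $x_u$ with probability $1-\alpha$, and is otherwise uniform on the other classes.

The *accuracy* of an estimator is the expected fraction of all nodes that it classifies correctly. We write $\mathrm{acc}^*$ for the largest accuracy of an estimator that sees $(A,x')$ and knows the parameters.

Let $\Lambda$ and $\Lambda'$ be the sets of correctly and wrongly labelled nodes. Each node lies in $\Lambda$ with probability $\rho$, independently of the other nodes and of $(x,A)$. Let $H$ be the hidden graph of edges within true classes. For $S\subseteq V$, let $e(S)$ count the edges of $H$ inside $S$. Put $S_c=\{u\in S:x_u=c\}$ and $n_c=|V_c|$.

### 2.2 Discrete Label Propagation

A labelling $y\in[K]^n$ is *balanced* if all its classes have size $\lfloor m\rfloor$ or $\lceil m\rceil$. Let $g(y)$ count the labels with which $y$ agrees. Let $\mathrm{cut}(y)$ count the edges whose ends it separates.

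**Definition 2 (DLP).** $\mathrm{DLP}_\eta$ returns any balanced minimiser of
$$-g(y)+2\lambda\,\mathrm{cut}(y),\qquad 2\lambda=\frac{\theta}{(1+\eta)\log K},\qquad \theta=\log\frac{p(1-q)}{q(1-p)}.$$

Up to a constant, this is the objective of [Yamaguchi and Hayashi, 2017] on one-hot vectors. We prescribe equal sizes, so the true sizes need not be known.

Define
$$W_{uv}=A_{uv}\log_K\frac pq+(1-A_{uv})\log_K\frac{1-p}{1-q},$$
$$L(y)=K^{\sum_{u<v,\;y_u=y_v}W_{uv}},\qquad J(y)=\log_K L(y)+g(y).$$
Here $L(y)$ is the likelihood ratio of the graph under the labelling $y$, relative to $G(n,q)$. All balanced labellings have the same number of monochromatic pairs. Hence $\mathrm{DLP}_\eta$ maximises $J+\eta g$ over balanced labellings.

### 2.3 Seeded Densest Subgraphs

Consider a finite graph with a seed set $\Lambda$, and let $e(S)$ count its edges inside $S$. For $t>0$ and $S\supseteq\Lambda$, put $f_t(S)=e(S)-t|S|$. This function is supermodular, so it has a largest maximiser $C_t$. We call $C_t$ the *core*.

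**Lemma 1.**

(a) *For $S\supseteq\Lambda$ and $0<\delta<t$,*
$$f_t(C_t)-f_t(S)\ge\delta\max\{|S\setminus C_{t-\delta}|,\ |C_{t+\delta}\setminus S|\}.$$
*In particular, $C_{t+\delta}\subseteq C_t\subseteq C_{t-\delta}$.*

(b) *There is a nonincreasing function $\Psi=\Psi_{a,\rho}$ with the following property. In $G(N,(a+o(1))/N)$, with independent seeds of density $\rho$, we have $|C_t|/N\to\Psi(t)$ in probability at every continuity point $t$.*

*Proof.* (a) Supermodularity and the optimality of the cores give
$$f_{t-\delta}(S)\le f_{t-\delta}(S\cap C_{t-\delta}),\qquad f_{t+\delta}(S)\le f_{t+\delta}(S\cup C_{t+\delta}).$$
Rewrite both inequalities in terms of $f_t$ and use $f_t\le f_t(C_t)$.

(b) We use two published facts about graphs without seeds [Hajek, 1990; Anantharam and Salez, 2016].

- Every finite graph has a vector of *balanced loads*, and the largest maximiser of $f_t$ is the set of nodes with load at least $t$.
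- If finite graphs converge in the local weak sense to a limit of finite mean degree, their empirical load distributions converge weakly to a law that depends only on the limit.

Attach $j$ new nodes to each seed, so that they form a clique with it. Adding $i$ missing nodes of such a clique gains at least $ij/2$ edges. So for $t<j/2$, every unconstrained maximiser contains all these cliques, and the largest one meets the original graph in $C_t$.

The enlarged graphs converge locally in probability. Passing to almost surely convergent subsequences, the two facts show that $|C_t|/N$ converges in probability to a constant for all but countably many $t<j/2$. Since $j$ is arbitrary, monotonicity in $t$ completes the proof. □

## 3 Preparation

### 3.1 Conventions

Throughout, $K\to\infty$, $m\to\infty$ and $0<q<p\le1/2$. The constants $\epsilon\in(0,1]$ and $\alpha\in[0,1)$ are fixed. The present section also holds for $\epsilon=0$, which we use in Corollary 1.

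Estimates on random quantities hold with probability tending to one. Error terms are uniform over sets and labellings.

By Markov's inequality,
$$\sum_c(n_c-m)^2+\sum_c(|\Lambda_c|-\rho m)^2=o(nm).$$
Thus $\sum_c n_c^2=(1+o(1))nm$, and Cauchy–Schwarz gives
$$\sum_c n_c\big(|n_c-m|+\big||\Lambda_c|-\rho m\big|\big)=o(nm).\tag{1}$$

In $\mathcal R_2$ we use two more elementary facts.

- The squared degrees of $H$ sum to $O(n)$. So $H$ has $O(n)$ edges, and any $\gamma n$ nodes meet $O(\sqrt\gamma\,n)$ of them.
- $H$ contains only $o(n)$ vertex-disjoint cycles. Indeed, the expected number of $j$-cycles is at most $K(mp)^j=o(n)$ for fixed $j$, and at most $n/j$ disjoint cycles are longer than $j$.

### 3.2 A Variational Bound on the Likelihood

In this subsection the regime is $\mathcal R_2$ or $\mathcal R_3$. Define
$$w(S)=\begin{cases}\beta\,e(S)&\text{in }\mathcal R_2,\\[2pt] \dfrac{\Delta}{2m}\sum_c|S_c|^2&\text{in }\mathcal R_3,\end{cases}\qquad F(S)=w(S)-|S|,\qquad F^*=\max_{S\supseteq\Lambda}F(S).$$
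The function $w$ is increasing, and superadditive on disjoint sets. In units of $\log K$, $F(S)$ is the evidence inside $S$ minus the cost of specifying the classes on $S$.

Let $W(S)$ be the sum of $W_{uv}$ over pairs in $S$ that share a true class. For a labelling $y$, let $T(y)=\{u:y_u=x_u\}$. Let $N(y)$ count the pairs that share a class under both $x$ and $y$, and let $W[y]$ be the sum of $W_{uv}$ over these pairs.

**Lemma 2.** *We have $W(S)=w(S)+o(n)$ for all $S$. Moreover, each $y$ can be assigned a set $U=U(y)$ disjoint from $T=T(y)$, and a number $D(y)$, such that*
$$W[y]+D(y)\le n+w(T)+w(U)-|T\cup U|+o(n),\tag{2}$$
$$\sum_{y\in[K]^n}K^{\,J(y)-W[y]-D(y)-|T(y)\cap\Lambda|}\le K^{o(n)}.\tag{3}$$

*Proof.* We construct $U$ and $D$ from $(x,H,y)$ so that (2) holds and
$$\sum_yK^{-D(y)}\le K^{o(n)}.\tag{4}$$

*Regime $\mathcal R_2$.* Each edge has weight $W_{uv}=\beta+o(1)$. The non-edges within true classes have total weight $O(pnm/\log K)=o(n)$. This proves the estimate for $W(S)$.

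Let $H_y$ be the spanning subgraph of $H$ whose edges are monochromatic under $y$. None of its edges joins $T$ to $V\setminus T$. Let $D(y)$ count its components outside $T$, and let $U$ be the union of those that contain a cycle.

There are $2^{O(n)}$ choices of $(T,H_y)$, and each is compatible with at most $K^{D}$ labellings. This gives (4).

A tree component on $k$ nodes outside $T$ contributes $\beta(k-1)+1\le k$ to the main term of $W[y]+D(y)$. There are $o(n)$ components in $U$, so they contribute at most $w(U)+o(n)$. This gives (2).

*Regime $\mathcal R_3$.* Let $\sigma(s)$ be the variance of the Bernoulli law with log-odds $\log\frac p{1-p}-s$. For $s\ge0$ it is decreasing and at least $pe^{-s}/2$. Taylor's formula gives
$$\mathrm{KL}(p\Vert q)=\int_0^\theta(\theta-s)\sigma(s)\,ds,\qquad \mathrm{KL}(q\Vert p)=\int_0^\theta s\,\sigma(s)\,ds.$$
So $mp\min(\theta,\theta^2)=O(\log K)$. Since $mp\to\infty$ and $\sigma$ is decreasing,
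$$\theta\sqrt{mp}=o(\log K),\qquad \mathrm{KL}(q\Vert p)\le\mathrm{KL}(p\Vert q).\tag{5}$$

Bernstein's inequality and a union bound over $2^n$ sets give $e(S)-\mathbb E[e(S)\mid x]=O(n\sqrt{mp})$. By (5),
$$Z(S):=W(S)-\mathbb E[W(S)\mid x]=o(n).$$
A pair within a true class has mean weight $(\Delta+o(1))/m$, so $W(S)=w(S)+o(n)$.

A *cell* is the intersection of a true class with a class of $y$. Form $S$ by including each cell independently with probability $1/2$. The average of $Z(S)$ is
$$\tfrac14Z(V)+\tfrac14\big(W[y]-\mathbb E[W[y]\mid x]\big).$$
Therefore, for all $y$ simultaneously,
$$W[y]=\Delta N(y)/m+o(n).\tag{6}$$

Choose $\xi\to0$ with $\xi\min(m,\log K)\to\infty$. Let $U$ be the union of the cells outside $T$ that have at least $\xi m$ nodes, and put $D(y)=n-|T\cup U|$. The remaining cells contain at most $\xi mn$ pairs, so (6) gives (2).

For (4), fix $T$ and $U$, in at most $4^n$ ways. On $U_c$, the labelling takes at most $n_c/(\xi m)$ values. These values can be listed in at most $K^{n/(\xi m)}$ ways in total. They can be assigned to nodes in at most $\exp(\sum_cn_c^2/(\xi m))$ ways. Both counts are $K^{o(n)}$. There are at most $K^{D}$ choices outside $T\cup U$.

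*Proof of (3).* Condition on $(x,H,\Lambda,\Lambda')$. A pair across true classes has $\mathbb EK^{W_{uv}}=1$. A wrong label contributes a factor of mean at most $2$ to $K^{g(y)}$. Hence the conditional mean of $K^{J(y)}$ is at most $2^nK^{W[y]+|T\cap\Lambda|}$. Now apply (4) and Markov's inequality. □

Put $S(y)=T\cup U\cup\Lambda$. Each term of (3) is at most the whole sum, so (2) gives
$$J(y)\le n+|\Lambda|+F^*-\mathrm{def}(y)+o(n),\tag{7}$$
where
$$\mathrm{def}(y)=\big[F^*-F(S(y))\big]+\big[w(S(y))-w(T)-w(U)\big]+|U\cap\Lambda|.\tag{8}$$
All three terms of (8) are nonnegative.

### 3.3 Outline of the Theoretical Results

In §4 we combine Lemma 2 with a lower bound on the total likelihood, which shows where the posterior can be right. In §5 and §6 we construct balanced labellings that nearly attain (7). This forces the output of DLP to have small deficiency (8). The argument of §7 is separate and takes place on a tree.

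## 4 Failure of Recovery & Upper Bounds on Accuracy

**Theorem 1.**

1. *In $\mathcal R_2$, $\ \limsup\mathrm{acc}^*\le\lim_{s\uparrow1/\beta}\Psi_{a,\rho}(s)$.*
2. *In $\mathcal R_3$ with $(1+\rho)\Delta<2$, $\ \mathrm{acc}^*\to\rho$.*

*Proof.* Copying the labels has accuracy at least $\rho$, so only the upper bounds need proof.

*Removing the noise.* The label channel shows the true class with probability $\epsilon(1-\frac{\alpha K}{K-1})\le\rho$, and a uniform class with probability $\frac{\epsilon\alpha K}{K-1}$. It can therefore be simulated from noiseless labels of rate $\rho$. We may assume that the labels are noiseless. The posterior $\pi$ is then proportional to $L(y)$ on labellings with $T(y)\supseteq\Lambda$.

*The total likelihood.* For a fixed $S\subseteq V$, define $Q_S$ by
$$\sum_{y:\,y_S=x_S}L(y)=K^{\,n-|S|+W(S)}\,Q_S.$$
Then $Q_S$ is the density of the law of $(A_{uv})_{\{u,v\}\not\subseteq S}$ given $x_S$, relative to independent $\mathrm{Bern}(q)$ variables. It follows that $\Pr(Q_S\le e^{-n})\le e^{-n}$. A union bound over $S$, together with Lemma 2, gives
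$$\sum_{y:\,T(y)\supseteq\Lambda}L(y)\ge K^{\,n+F^*-o(n)}.\tag{9}$$

*Locating the posterior.* We claim that there are a set $C$ and a constant $c_0>0$ such that
$$F(S)\le F^*-c_0|S\setminus C|+o(n)\qquad\text{for all }S\supseteq\Lambda.\tag{10}$$

In $\mathcal R_2$, put $t=1/\beta$, so that $F=\beta f_t$. Choose a continuity point $t-\delta$ of $\Psi$, and let $C=C_{t-\delta}$ be the core of $(H,\Lambda)$. Lemma 1(a) gives (10). Lemma 1(b), applied within each true class, gives $\mathbb E|C|/n\to\Psi(t-\delta)$.

In $\mathcal R_3$, take $C=\Lambda$. By (1),
$$F(S)-F(\Lambda)=\sum_c|S_c\setminus\Lambda|\Big(\frac{\Delta(|S_c|+|\Lambda_c|)}{2m}-1\Big)\le\Big(\frac{(1+\rho)\Delta}2-1\Big)|S\setminus\Lambda|+o(n).$$
This proves (10).

Fix $\gamma>0$. By (2), (3) and (10), the labellings with $T\supseteq\Lambda$ and $|T\setminus C|\ge\gamma n$ have total likelihood at most $K^{n+F^*-c_0\gamma n+o(n)}$. By (9), their posterior mass tends to zero. Writing $\pi_u$ for the posterior marginal at $u$, we obtain
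$$\mathbb E\sum_{u\notin C}\pi_u(x_u)=o(n).\tag{11}$$

*Arbitrary estimators.* For any estimator $\hat x$,
$$\Pr\big(\hat x_u=x_u,\ \pi_u(x_u)\le\gamma\big)=\mathbb E\big[\pi_u(\hat x_u)\mathbf 1\{\pi_u(\hat x_u)\le\gamma\}\big]\le\gamma.$$
By (11), the expected number of nodes outside $C$ with $\pi_u(x_u)>\gamma$ is $o(n)$. So the accuracy is at most $\mathbb E|C|/n+\gamma+o(1)$. Let $\gamma\to0$, and in $\mathcal R_2$ let $\delta\to0$. □

**Discussion.** The failure condition in Theorem 2 of [Saha *et al.*, 2020] requires $\mathrm{KL}(p\Vert q)\le2\log K/(n-1)$. In $\mathcal R_3$, failure persists up to $2K\log K/((1+\rho)n)$, which is larger by a factor of order $K$. The next section shows that this value is sharp.

## 5 Almost Exact Recovery & 100% Accuracy in the Limit

**Theorem 2.** *In $\mathcal R_3$ with $(1+\rho)\Delta>2$, the accuracy of $\mathrm{DLP}_0$ tends to $1$.*

*Proof.* For $S\supseteq\Lambda$, (1) gives
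$$F(V)-F(S)=\sum_c|V_c\setminus S|\Big(\frac{\Delta(n_c+|S_c|)}{2m}-1\Big)\ge\Big(\frac{(1+\rho)\Delta}2-1\Big)|V\setminus S|-o(n).\tag{12}$$
In particular, $F^*=F(V)+o(n)=(\Delta/2-1)n+o(n)$.

Using $x$ alone, choose a balanced $y^\circ$ that differs from $x$ at $o(n)$ nodes. It has $(\frac12+o(1))nm$ monochromatic pairs, and all but $o(nm)$ of them share a true class. By (5), given $x$, the variable $\log_KL(y^\circ)$ has mean $\Delta n/2+o(n)$ and variance $o(n)$. Hence
$$J(y^\circ)\ge n+|\Lambda|+F^*-o(n).$$

By (7), the output $\hat y$ of $\mathrm{DLP}_0$ has $\mathrm{def}(\hat y)=o(n)$. Let $T,U,S$ be its sets. The first term of (8), with (12), gives $|V\setminus S|=o(n)$. The third gives $|U\cap\Lambda|=o(n)$. The second is at least
$$\frac\Delta{2m}\sum_c\Big(2|U_c|\,|\Lambda_c\setminus U|+|\Lambda_c\setminus(T\cup U)|^2\Big).$$
By (1), $\sum_c|U_c||\Lambda_c\setminus U|=\rho m|U|+o(nm)$, so $|U|=o(n)$. Cauchy–Schwarz gives $|\Lambda\setminus(T\cup U)|=o(n)$. Therefore $|T|=n-o(n)$. □

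**Corollary 1 (No labels).** *Consider $\mathcal R_3$ with $\epsilon=0$, and measure accuracy after the best permutation of class names. If $\Delta<2$, the accuracy of every estimator tends to $0$. If $\Delta>2$, the accuracy of $\mathrm{DLP}_0$ tends to $1$.*

*Proof.* Let $\Delta<2$, and suppose that an estimator has accuracy at least $\delta>0$ along a subsequence. Reveal noiseless labels at a rate $\rho\in(0,\delta)$ with $(1+\rho)\Delta<2$. Rename each estimated class by its most frequent label.

Within an estimated class of size $k$, the label counts divided by $\rho$ are unbiased estimates of the cell sizes, with total variance at most $k/\rho$. So the renaming loses at most $2\sqrt{k/\rho}$ nodes in expectation, compared with the best name. The total loss is at most $2\sqrt{nK/\rho}=o(n)$. The resulting accuracy $\delta-o(1)$ contradicts Theorem 1.

Let $\Delta>2$. The proof of Theorem 2 still gives $|V\setminus S|=o(n)$, so $D(\hat y)=o(n)$. Since $J(\hat y)\ge\Delta n/2-o(n)$, (3) and (6) give $N(\hat y)\ge(\frac12-o(1))nm$.

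Cells have at most $\lceil m\rceil$ nodes. So all but $o(n)$ nodes lie in cells of size at least $0.9m$. Each estimated class contains at most one such cell. So does each true class of size below $1.5m$, and the other true classes hold $o(n)$ nodes. These cells define the required permutation. □

**Discussion.** With two classes, a constant fraction of labels with constant noise does not move the exact recovery threshold [Saad and Nosratinia, 2018]. Here, labels divide the threshold for almost exact recovery by $1+\rho$. Volume and quality enter only through $\rho$, so erasing all the wrong labels would leave the threshold unchanged.

## 6 Partial Recovery & $100\,\Psi(1/\beta)\%$ Accuracy

**Theorem 3.** *In $\mathcal R_2$, suppose that $\Psi_{a,\rho}$ is continuous at $t=1/\beta$. Then $\mathrm{acc}^*\to\Psi_{a,\rho}(t)$, and*
$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \mathrm{accuracy}(\mathrm{DLP}_\eta)=\Psi_{a,\rho}(t).$$

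Throughout this section, $C=C_t$ is the core of $(H,\Lambda)$, and the hypothesis of Theorem 3 holds. Lemma 1(b) gives
$$\sum_c\big||C_c|-\Psi(t)m\big|=o(n).\tag{13}$$

We first show that (7) is attained. The idea is that unlabelled nodes outside the core can collect almost $t$ accidental edges each.

**Lemma 3.** *There is a balanced labelling $y^\circ$ with*
$$J(y^\circ)\ge n+|\Lambda|+F^*-o(n),\qquad g(y^\circ)\ge|\Lambda|+|\Lambda'\setminus C|-o(n).$$

*Proof.* Fix $\gamma>0$, $t'\in(1,t)$ and a large integer $\ell$. All but $o(K)$ classes have $|\Lambda_c|\ge\rho m/2$. In each such class, call the first $\lceil\rho m/2\rceil$ nodes of $\Lambda_c$ *anchors*.

A *caterpillar* of class $c$ is a path on $\ell$ unlabelled nodes, together with *legs* that join it to distinct anchors of class $c$. The $i$-th node of the path has $\lfloor i(t'-1)\rfloor-\lfloor(i-1)(t'-1)\rfloor$ legs. A caterpillar has at least $\ell t'-2$ edges. Any $j$ consecutive path nodes, with their legs, span at most $jt'$ edges.

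*Claim.* For every set of $\lceil\gamma n\rceil$ unlabelled nodes and every set of $\lceil\gamma K/4\rceil$ classes with anchors, $A$ contains a caterpillar with its path in the first set and its class in the second.

To prove this, couple $A$ so that it contains a copy of $G(n,q)$ independent of $(x,x')$. Fix the two sets. Janson's inequality [Janson *et al.*, 2000] bounds the probability of finding no caterpillar by $\exp(-\mu^2/(2\bar\mu))$. Here $\mu$ is the expected number of caterpillars. The quantity $\bar\mu$ is the expected number of ordered pairs of them that share an edge, including equal pairs.

Let a shared edge set $\Gamma$ have $f$ edges, $j$ path nodes, $i$ legs and $k$ components. Then $f=j-k+i$. The fraction of potential caterpillars that contain $\Gamma$ is $O(n^{-j}m^{-i}K^{-\mathbf 1\{i>0\}})$. So
$$\bar\mu/\mu^2=O\big(\max_\Gamma1/\mu_\Gamma\big),\qquad \mu_\Gamma=K^{\mathbf 1\{i>0\}}n^jm^iq^f.$$
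Recall that $mq=K^{-\beta+o(1)}$ and $f\le jt'$.

- If $i=0$, then $\mu_\Gamma=n^k(nq)^f\ge nK^{1-\beta+o(1)}$.
- If $i>0$, then $\mu_\Gamma=Km^kK^j(mq)^f\ge nK^{1-\beta t'+o(1)}$.

Thus $\mu^2/(n\bar\mu)\to\infty$. A union bound over at most $2^{n+K}$ pairs of sets proves the claim.

*Construction.* Give each class $\lfloor m\rfloor$ places. Put the anchors, and then the rest of $C$, in their true classes. Next put each node of $\Lambda'\setminus C$ in the class named by its label. Skip a node whenever its intended class is full.

Given $(x,H,\Lambda,\Lambda')$, the wrong labels are independent and uniform on the other classes. Together with (13), this shows that the demand for each class is $|C\cup\Lambda'|/K\le m$, up to errors whose absolute values sum to $o(n)$. So only $o(n)$ nodes are skipped, and they meet $o(n)$ edges of $H$.

Let $V^\circ=V\setminus(C\cup\Lambda')$. While at least $\gamma n$ nodes of $V^\circ$ are unplaced, at least $\gamma K/4$ classes with anchors have $\ell$ free places. Use the claim to find a caterpillar, and put its path in its class. When this stops, complete the labelling to a balanced one.

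The number of monochromatic edges is at least
$$e(C)+(t'-2/\ell)(|V^\circ|-\gamma n)-o(n).$$
The bound on $g(y^\circ)$ holds by construction. Let $\gamma\to0$, $t'\to t$ and $\ell\to\infty$ sufficiently slowly. The monochromatic non-edges have total weight $o(n)$, and $\beta t=1$. Therefore
$$J(y^\circ)\ge\beta e(C)+|V^\circ|+|\Lambda|+|\Lambda'\setminus C|-o(n)=n+|\Lambda|+F^*-o(n).\qquad\square$$

Next we rule out a large, nearly detached part of the core that contains few correct labels. DLP could give such a part the wrong name.

**Lemma 4.** *There is a function $\chi$, with $\chi(\gamma)\to0$ as $\gamma\to0$, such that the following holds with probability tending to one for each fixed $\gamma>0$. Suppose that $B\subseteq C$, that $H[B]$ has at most $\gamma n$ components, and that at most $\gamma n$ edges of $H$ join $B$ to $C\setminus B$. Then*
$$|B|\le2|B\cap\Lambda|/\rho+\chi(\gamma)n.$$

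*Proof.* Condition on $x$, $H$ and $C$. A set $B$ is determined by its boundary edges in $H[C]$ and one node from each of its components. So there are at most $e^{\gamma'n}$ eligible sets, where $\gamma'>0$ tends to zero with $\gamma$.

The event that the core equals $C$ implies $\Lambda\subseteq C$, and it is preserved when more nodes of $C$ become seeds. The conditional law of $\Lambda$ is therefore a product measure on $C$ conditioned on an increasing event. By Harris's inequality, this conditioning cannot raise the probability of a decreasing event. The Chernoff bound then gives
$$\Pr\big(|B\cap\Lambda|\le\rho|B|/2\ \big|\ x,H,C\big)\le e^{-\rho|B|/8}.$$
Take a union bound over eligible sets with $|B|\ge16\gamma'n/\rho$, and put $\chi(\gamma)=16\gamma'/\rho$. □

*Proof of Theorem 3.* Theorem 1 gives the upper bound. For the lower bound, fix $\eta>0$. Let $\hat y$ be the output of $\mathrm{DLP}_\eta$, with sets $T$, $U$ and $S=T\cup U\cup\Lambda$. Call a quantity *small* if, with probability tending to one, it is at most $\gamma(\eta)n$ for some function with $\gamma(\eta)\to0$ as $\eta\to0$.

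We have $g(\hat y)\le|T\cap\Lambda|+|\Lambda'\setminus T|$. Compare $J+\eta g$ at $\hat y$ and at $y^\circ$, using (7) and Lemma 3. This gives
$$\mathrm{def}(\hat y)+\eta|\Lambda\setminus T|\le\eta\,|C\setminus(\Lambda\cup T)|+o(n).\tag{14}$$
In particular, $\mathrm{def}(\hat y)\le\eta n+o(n)$. Apply Lemma 1(a) with $\delta=\sqrt\eta$ to the first term of (8). Since $\Psi$ is continuous at $t$, the symmetric difference $S\triangle C$ is small. So is the number of edges of $H$ that meet it.

We check that Lemma 4 applies to $B=U\cap C$.

- An edge from $B$ to $C\setminus B$ either meets $C\setminus S$ or is counted in the second term of (8). So the number of these edges is small.
- $H[U]$ has $o(n)$ components. Deleting $U\setminus C$ adds at most one component for each deleted edge. So the number of components of $H[B]$ is small.

The third term of (8) shows that $|B\cap\Lambda|$ is small. By Lemma 4, $|B|$ is small.

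Since $C\setminus(\Lambda\cup T)\subseteq(C\setminus S)\cup B$, this set is small. By (14), $|\Lambda\setminus T|$ is then small too. Thus $|C\setminus T|$ is small, and (13) completes the proof. □

**Discussion.** The limit again depends on the labels only through $\rho$. The extra weight $\eta$ resolves a tie: at leading order, a label with no support from the graph is worth exactly as much as the accidental edges its node could collect.

**Discussion.** If $\rho<1$, then $\Psi$ jumps at every rational $t>1$. Take the caterpillar shape with $t'=t$ and $\ell t$ an integer, and add one leg at its first node. Let its legs end at seeds, and let its path contain no seed. Any $j$ path nodes, with their legs, span at most $jt$ edges, with equality for the whole path.

When this tree is a component of $H$, its path lies in $C_t$ and is disjoint from $C_s$ for all $s>t$. Such components have positive density. The accuracy curve therefore has a dense set of jumps, and Theorem 3 does not cover the jump points themselves.

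## 7 Bounded Degree & Bayes-Optimal Accuracy of LP

We now work in $\mathcal R_1$. Put
$$d=a+b,\qquad\tau=a/d,\qquad h=(1-\alpha)/\alpha.$$
The *ball* of radius $R$ around a node $o$ consists of the nodes within distance $R$ and the edges that meet a node at distance less than $R$. When it is a tree, write $|v|$ for the depth of $v$ and $v^-$ for its parent. Let $\mathbf e_c$ be the one-hot vector of class $c$.

**Definition 3 (Discounted LP).** To classify $o$, proceed as follows in its ball.

1. For each class that occurs as a label at least twice, clamp to that class every node on a path between two of its occurrences. If $\alpha=0$, also clamp every labelled node to its label.
2. With $Y_v=\mathbf e_c$ at nodes clamped to $c$, minimise over real vectors
$$\|Y_o\|^2+h\!\!\sum_{\substack{v\text{ labelled,}\\ \text{unclamped}}}\!\!\tau^{|v|}\|Y_v-\mathbf e_{x'_v}\|^2+\sum_{v\ne o}\frac{\tau^{|v|}}{1-\tau}\|Y_v-Y_{v^-}\|^2.\tag{15}$$
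The middle term is absent when $\alpha=0$.
3. Output a largest coordinate of $Y_o$, breaking ties at random.

If the ball is not a tree, or two clamps conflict, guess.

Only classes seen in the ball need to be stored. For fixed $R$, classifying all nodes takes expected time $O(n)$.

The *tree model* on a rooted tree is defined as follows. Open each edge independently with probability $\tau$, and give distinct colours to the open clusters. Label each node with probability $\epsilon$. A label is the node's colour with probability $1-\alpha$, and otherwise a fresh colour. The names of colours carry no information: one observes the tree, the labelled nodes, and which labels are equal.

Let $\Phi_R=\mathbb E\max_cY_o(c)$ in this model, on a Poisson$(d)$ Galton–Watson tree cut at depth $R$.

**Theorem 4.** *In $\mathcal R_1$, for all $a,b>0$, $\epsilon>0$ and $\alpha<1$, the numbers $\Phi_R$ increase to a limit $\Phi$, and $\mathrm{acc}^*\to\Phi$. The accuracy of discounted LP with radius $R$ tends to $\Phi_R$. Moreover,*
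$$0\le\Phi-\Phi_R\le c_1e^{-c_2R},$$
*where $c_1,c_2>0$ depend only on $(a,b,\epsilon,\alpha)$.*

The proof also uses a version of the tree model in which the true colours of a specified set of nodes are *disclosed*. These colours replace the labels of those nodes in step 1, and disclosed nodes are always clamped.

**Lemma 5 (LP computes the posterior).** *In the tree model on any finite tree, with or without disclosed nodes, $Y_o(c)$ is the posterior probability that the root has the observed colour $c$.*

*Proof.* Equal labels must be correct, and the paths between them must be open. This settles the case of a clamped root.

Otherwise, call each clamped subtree a *source*, and likewise each unrepeated label that is correct. The posterior of the remaining edge states and label states is their product law, conditioned on no open path joining two distinct sources. This constraint factorises at clamped nodes. So does (15). We may therefore delete all descendants of clamped nodes.

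For an unclamped node $v$, consider the admissible configurations of its subtree. Let $r_v(c)$ be the weight of those that connect $v$ to a source of colour $c$, divided by the weight of those that connect it to no source. Write $\bar r_v=\sum_cr_v(c)$.

An unclamped child $u$ passes no source to its parent with relative weight $(1-\tau)(1+\bar r_u)+\tau$. It passes colour $c$ with relative weight $\tau r_u(c)$. At most one source can reach $v$, so
$$r_v=h\,\mathbf e_{x'_v}\mathbf 1\{v\text{ labelled}\}+\sum_{u:\,u^-=v}\nu_u,$$
where
$$\nu_u=\begin{cases}\dfrac{\tau\,r_u}{1+(1-\tau)\bar r_u}&\text{if }u\text{ is unclamped},\\[8pt] \dfrac{\tau}{1-\tau}\,\mathbf e_c&\text{if }u\text{ is clamped to }c.\end{cases}$$
The posterior at the root is $r_o/(1+\bar r_o)$.

Now minimise (15) from the leaves upwards. We claim that the subtree of an unclamped node $v$ contributes
$$\tau^{|v|}\big(\bar r_v\|Y_v\|^2-2\langle r_v,Y_v\rangle\big)+\text{const}.$$
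The label term and the clamped children have this form. For an unclamped child $u$, the induction step is the identity
$$\min_{Y_u}\Big(\bar r_u\|Y_u\|^2-2\langle r_u,Y_u\rangle+\frac{\|Y_u-Y_v\|^2}{1-\tau}\Big)=\frac{\bar r_u\|Y_v\|^2-2\langle r_u,Y_v\rangle}{1+(1-\tau)\bar r_u}+\text{const},$$
multiplied by $\tau^{|v|+1}$. Adding $\|Y_o\|^2$ at the root gives $Y_o=r_o/(1+\bar r_o)$. □

Thus $\Phi_R$ is the Bayes accuracy on the tree of depth $R$, so it is nondecreasing in $R$. Let $Y^+$ be the solution when all colours at depth $R$ are disclosed, and put $\Phi_R^+=\mathbb E\max_cY_o^+(c)$.

**Lemma 6.** $\mathbb E\|Y_o-Y_o^+\|_\infty\le c_1e^{-c_2R}$.

*Proof.* The first-order conditions of (15) show that $Y_o(c)$ is the probability that the following walk from $o$ stops with colour $c$. At a clamped node, it stops with that node's colour. At any other node, it chooses among these options in proportion to their weights:

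- move to the parent, with weight $1/(1-\tau)$;
- move to a child, with weight $\tau/(1-\tau)$ for each child;
- stop with the node's label, if it has one, with weight $h$;
- at the root only, stop with no colour, with weight $1$.

The same description holds for $Y^+$. Fix $s<R$.

*The clamps agree near the root.* Call a node at depth $s+1$ *bad* if its open subtree reaches depth $R$ but contains no correct label. Such a subtree has at least $R-s$ nodes. So a bad node exists with probability at most $d^{s+1}(1-\rho)^{R-s}$.

Suppose that there is no bad node. Consider a clamping path that ends at a disclosed node and reaches depth at most $s$. We can replace that endpoint by a correct label in the open subtree of its ancestor at depth $s+1$. This does not change the part of the path at depths at most $s$. Conversely, disclosure removes no clamp. So the two problems have the same clamps at depths at most $s$, and the two walks can be coupled until they reach depth $s+1$.

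*The walk rarely goes deep.* Generate the moves of the walk without stopping, exposing the tree as it goes. On its first visit to each of the depths $1,\dots,s$, it meets a new node. Independently of the past, that node has $k\sim\mathrm{Poisson}(d)$ children and is labelled with probability $\epsilon$.

At a labelled node, whatever the clamps are, the true walk stops with probability at least
$$\frac{h}{h+(1+\tau k)/(1-\tau)}.$$
This is read as $1$ when $\alpha=0$. Let $\kappa>0$ be $\epsilon$ times its mean. The walk reaches depth $s+1$ with probability at most $(1-\kappa)^s$.

Hence
$$\mathbb E\|Y_o-Y_o^+\|_\infty\le(1-\kappa)^s+d^{s+1}(1-\rho)^{R-s}.$$
Take $s=\lfloor c_3R\rfloor$ for a sufficiently small constant $c_3>0$. □

*Proof of Theorem 4.* Fix $R$ and explore the ball around a node $o$ of the PLSBM. In the limit, each explored node has Poisson$(a)$ new neighbours in its own class and, independently, Poisson$(b)$ in other classes. Since $K\to\infty$, newly drawn classes and wrong labels are distinct with probability tending to one. Since $m\to\infty$, the ball is a tree and every class encountered has size $(1+o(1))m$, again with probability tending to one.

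So the ball, with the pattern of equalities among its classes and labels, converges in total variation to the tree model. By Lemma 5, the accuracy of discounted LP tends to $\Phi_R$.

For the upper bound, let $I$ be the set of nodes at distance less than $R$ from $o$. Give the estimator all true classes outside $I$. By tightness, we may restrict attention to balls that are trees of bounded size. The posterior of $x_I$ is proportional to
$$(1+o(1))\prod_{uv\text{ in the ball}}\big(q+(p-q)\mathbf 1\{x_u=x_v\}\big)\ \prod_{v\in I}\Pr(x'_v\mid x_v)\,\omega(x_v).$$
The factor $1+o(1)$ accounts for non-edges within the ball. The other non-edges contribute
$$\omega(c)=\Big(\frac{1-p}{1-q}\Big)^{n'_c-m},$$
where $n'_c$ counts the nodes of class $c$ outside the ball.

The function $\omega$ is at most $e^{a+o(1)}$. It equals $1+o(1)$ on the classes observed in the ball, and on all but $o(K)$ of the others. With $\omega$ omitted, the unobserved classes are exchangeable under the posterior. So omitting $\omega$ changes the posterior by $o(1)$ in total variation.

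What remains is the posterior in a $K$-colour version of the tree model with a disclosed boundary. Its edges are open with probability $(p-q)/(p+(K-1)q)\to\tau$, and its clusters receive independent uniform colours. A fixed tree has finitely many equality patterns, and their probabilities converge to those of the tree model. Each unobserved class has posterior probability $O(1/K)$. Therefore $\limsup\mathrm{acc}^*\le\Phi_R^+$.

Together with Lemma 6, we have shown that for every $R$,
$$\Phi_R\le\liminf\mathrm{acc}^*\le\limsup\mathrm{acc}^*\le\Phi_R+c_1e^{-c_2R}.$$
All the assertions follow. □

**Discussion.** In earlier analyses of the PLSBM, LP is a relaxation of the MAP problem. Lemma 5 gives it a direct statistical meaning. With many classes, the quadratic objective (15) returns posterior probabilities, and its largest coordinate is the Bayes decision. Structure sets the discount $\tau$, quality sets the fidelity weight $h$, and volume controls how far the walk travels.

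## 8 Conclusion

We have found the limiting optimal accuracy of the symmetric PLSBM with many classes in three regimes, apart from the jump points in $\mathcal R_2$ and the critical line in $\mathcal R_3$. At bounded degree, discounted LP approaches it in linear expected time. In the other two regimes, DLP approaches it whenever it exceeds the accuracy of copying the labels, and it depends on the labels only through the fraction that are correct.

It remains open how much of this accuracy efficient algorithms can attain in $\mathcal R_2$ and $\mathcal R_3$. The behaviour at the jump points, and the case of unequal class probabilities, are also open.

## References

[Achlioptas and Coja-Oghlan, 2008] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

[Anantharam and Salez, 2016] V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Annals of Applied Probability*, 26(1), 2016.

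[Asadi *et al.*, 2026] A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852, 2026.

[Avrachenkov and Dreveton, 2019] K. Avrachenkov and M. Dreveton. Almost exact recovery in label spreading. In *WAW*, 2019.

[Banks *et al.*, 2016] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *COLT*, 2016.

[Chin *et al.*, 2025] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*, 2025.

[Ding and Du, 2023] J. Ding and H. Du. Matching recovery threshold for correlated random graphs. *Annals of Statistics*, 51(4), 2023.

[Du, 2025] H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv preprint, 2025.

[Fita Sanmartín *et al.*, 2019] E. Fita Sanmartín, S. Damrich, and F. A. Hamprecht. Probabilistic watershed: Sampling all spanning forests for seeded segmentation and semi-supervised learning. In *NeurIPS*, 2019.

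[Gu and Polyanskiy, 2023] Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. In *COLT*, 2023.

[Hajek, 1990] B. Hajek. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory*, 36(6), 1990.

[Janson *et al.*, 2000] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[Kanade *et al.*, 2016] V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 62(10), 2016.

[Lee *et al.*, 2025] D. Lee, F. Pernice, A. Rajaraman, and I. Zadik. The fundamental limits of recovering planted subgraphs. In *COLT*, 2025.

[Lyons, 1992] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20(4), 1992.

[Mossel and Xu, 2016] E. Mossel and J. Xu. Local algorithms for block models with side information. In *ITCS*, 2016.

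[Mossel *et al.*, 2016] E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 26(4), 2016.

[Saad and Nosratinia, 2018] H. Saad and A. Nosratinia. Community detection with side information: Exact recovery under the stochastic block model. *IEEE Journal of Selected Topics in Signal Processing*, 12(5), 2018.

[Saha *et al.*, 2020] A. Saha, S. Sheshadri, S. Datta, N. Ganguly, D. Makhija, and P. Patel. Understanding the success of graph-based semi-supervised learning using partially labelled stochastic block model. In *IJCAI*, 2020.

[Yamaguchi and Hayashi, 2017] Y. Yamaguchi and K. Hayashi. When does label propagation fail? A view from a network generative model. In *IJCAI*, 2017.

[Yu and Polyanskiy, 2024] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory*, 2024.

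[Zhang and Zhou, 2016] A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Annals of Statistics*, 44(5), 2016.

[Zhang *et al.*, 2014] P. Zhang, C. Moore, and L. Zdeborová. Phase transitions in semisupervised clustering of sparse networks. *Physical Review E*, 90, 2014.

[Zhu *et al.*, 2003] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
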